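# Worst-Case Optimality of Cauchy Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare Bayesian regression, under the log loss and on arbitrary data, with the minimax strategy that is told all the inputs in advance. For Gaussian noise of known variance, we show that one fixed prior, a *Cauchy process*, has at most 10 times the minimax regret on every input sequence, whenever the experts form a *zonoid class*. Such classes include RKHS balls and, suitably normed, Hölder balls and Sobolev balls of exponent $q\ge2$. We prove a converse for linear models on a normed space: up to an equivalent norm, only zonoid classes admit a linear prior with a constant ratio. For sparse models, a single product Cauchy prior has ratio $O(\log d/\log\log d)$ simultaneously for all normalized unconditional norm balls in $\mathbb R^d$, and no prior improves this order on an $\ell_p$ ball with $1\le p<2$. The upper bounds extend to logistic regression with bounded experts, with multiplicative and additive constants that depend on the bound.

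## 1 Introduction

We consider sequential prediction without assumptions on the data. In round $t$ the learner sees an input $x_t\in\mathcal X$, announces a distribution for the label $y_t$, and pays the negative logarithm of the probability it gave to the outcome. Its *regret* is its total loss minus that of the best expert in a class $\mathcal F$ of regression functions.

A learner who is told the inputs $\boldsymbol x=(x_1,\dots,x_T)$ beforehand can use the normalized maximum likelihood density of Shtarkov [1987]. This attains the minimax regret $R^*(\mathcal F,\boldsymbol x)$, which reflects any clustering, repetition or low-dimensional structure in the inputs. A Bayesian fixes a prior before seeing any input. We ask when one prior can stay within a constant factor of $R^*(\mathcal F,\boldsymbol x)$ for *every* $\boldsymbol x$.

Kakade, Seeger and Foster [2005] proved a result of this kind. They bounded the regret of a Gaussian process (GP) prior against $f$ by $\frac12\|f\|_K^2+\frac12\log|I+cK|$, where $c$ bounds the curvature of the loss. For Gaussian noise, they showed that the GP is exactly minimax on every input sequence once each expert is charged the penalty $\frac12\|f\|_K^2$. Their theorem needs both the penalty and the Hilbert geometry. For the ordinary regret against a cube in $\mathbb R^d$, every centered Gaussian prior loses a factor of order $d^{1/3}$ on some inputs (Example 4.4).

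In this paper we treat the ordinary regret. Our prior is the process $u$ defined by
$$\mathbb E\exp\Big(i\sum_t z_tu(x_t)\Big)=\exp\Big(-\sup_{f\in\mathcal F}\sum_t z_tf(x_t)\Big).\tag{1}$$
This Cauchy process exists when $\mathcal F$ is a zonoid class (Section 2). Our main result, Theorem 4.3, is that in Gaussian regression its regret is at most $10\,R^*(\mathcal F,\boldsymbol x)$ on all sequences. There is no additive term, and the prior depends on neither the inputs nor the horizon.

Our second contribution concerns sparse classes. Independent Cauchy coefficients of scale $d^{-2}$ give the ratio $O(\log d/\log\log d)$ for all normalized unconditional norm balls in $\mathbb R^d$ at once, with no condition on the inputs (Theorem 4.6). If the horizon is known, one wavelet prior has regret $O(\frac{\log T}{\log\log T})(1+R^*)$ for every Besov ball whose smoothness exceeds the threshold for continuity (Theorem 4.7). All three results have analogues for logistic regression with bounded experts (Theorem 4.8).

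Third, we show that these results reach the limits of Bayesian prediction. In linear models with unrestricted inputs and linear priors, a constant ratio is possible only for classes equivalent to a zonoid class (Theorem 5.1). For $\ell_p$ balls with $1\le p<2$, the order $\log d/\log\log d$ is optimal among all priors (Theorem 5.2).

Earlier nonparametric bounds mostly concern the hardest inputs. This is so for the entropy bounds of Rakhlin and Sridharan [2014] and Jia et al. [2025], and for the exact minimax strategy of Liu et al. [2024]. These results do not come from a fixed prior, and Cesa-Bianchi and Lugosi [2001] found that Bayesian averaging can be suboptimal on nonparametric classes. Mourtada [2023] determined $R^*$ up to constants for Gaussian noise and known inputs. Foster et al. [2017] adapt to the inputs for Lipschitz losses. Their benchmark is the empirical Rademacher complexity, which has order $\sqrt T$ in a one-parameter model where $R^*$ has order $\log T$. Ratios to a better-informed minimax code also appear in Foster and Stine [2001].

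Heavy-tailed priors are known to give sparsity bounds [Dalalyan and Tsybakov, 2008, Gerchinovitz, 2013], robustness to large parameters [Huggins and Tenenbaum, 2015], and adaptive contraction rates in stochastic models [Agapiou and Castillo, 2024, Agapiou et al., 2026]. Neal [1996] proposed stable priors for wide networks. None of these works compares the regret with the minimax regret for the realized inputs. We do not address the cost of computing the posterior.

Section 2 describes the model. Section 3 proves the basic regret bound, Section 4 relates it to minimax procedures, and Section 5 gives the converses.

## 2 Bayesian Methods with Cauchy Process Priors

A prior is a real random process $u$ on $\mathcal X$. Given a likelihood $P(y|u)$, the Bayesian predicts with the posterior predictive distribution. Its total loss is $-\log P_{\rm bayes}(\boldsymbol y|\boldsymbol x)$, where $P_{\rm bayes}(\boldsymbol y|\boldsymbol x)=\mathbb E\prod_tP(y_t|u(x_t))$. We write
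$$\mathrm{Reg}(f,\boldsymbol x)=\sup_{\boldsymbol y}\ \log\frac{\prod_tP(y_t|f(x_t))}{P_{\rm bayes}(\boldsymbol y|\boldsymbol x)},\qquad \mathrm{Reg}(\mathcal F,\boldsymbol x)=\sup_{f\in\mathcal F}\mathrm{Reg}(f,\boldsymbol x).$$
Bounds on these quantities hold sequence by sequence, so they cover adaptively chosen inputs.

Throughout, the log likelihood is twice differentiable in $u$, and
$$-\frac{d^2}{du^2}\log P(y|u)\le1\qquad\text{for all }y,u.\tag{2}$$
This includes *Gaussian regression*, $P(y|u)=\mathcal N(y|u,1)$, and *logistic regression*, $P(y|u)=(1+e^{-yu})^{-1}$ with $y=\pm1$. A curvature bound $c$ reduces to (2) on taking $\sqrt c\,u$ as the latent function. The construction (1) commutes with this rescaling.

For vectors, $|\cdot|$ is the Euclidean norm. We write $G$ for a standard Gaussian vector and $h_V(z)=\sup_{v\in V}\langle z,v\rangle$ for the support function of a set $V$. Put $\boldsymbol u=(u(x_t))_t$ and $\boldsymbol f=(f(x_t))_t$.

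The following reduction uses the Taylor argument of Kakade and Ng [2004].

**Lemma 2.1:** *Let $p(z)=\mathbb Ee^{-|z-\boldsymbol u|^2/2}$. For every prior and every likelihood satisfying (2),*
$$\mathrm{Reg}(f,\boldsymbol x)\le\sup_{z\in\mathbb R^T}\Big\{-\log p(z)-\tfrac12|z-\boldsymbol f|^2\Big\},\tag{3}$$
*with equality in Gaussian regression.*

**Proof:** Let $g$ be the gradient of the log likelihood of $\boldsymbol y$ at $\boldsymbol f$, and put $z=\boldsymbol f+g$. By (2), the likelihood ratio of $\boldsymbol u$ to $\boldsymbol f$ is at least
$$\exp\big(\langle g,\boldsymbol u-\boldsymbol f\rangle-\tfrac12|\boldsymbol u-\boldsymbol f|^2\big)=\exp\big(\tfrac12|z-\boldsymbol f|^2-\tfrac12|z-\boldsymbol u|^2\big).$$
Take expectations. In the Gaussian case the bound is an equality and $z=\boldsymbol y$. $\square$

For fixed $z$, the expression in braces is continuous in $\boldsymbol f$ and under weak convergence of $\boldsymbol u$. Upper bounds on it therefore pass to limits.

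We now define the comparison classes. A *zonotope* is a sum $\sum_{j\le d}[-\phi_j,\phi_j]$ of centered segments in $\mathbb R^T$, and a *zonoid* is a Hausdorff limit of zonotopes. Equivalently, a zonoid is a compact convex set whose support function has the form $\int|\langle z,\phi(\omega)\rangle|\,dm(\omega)$ [Bolker, 1969]. Let $\mathcal F(\boldsymbol x)$ be the closure of $\{\boldsymbol f:f\in\mathcal F\}$. We call $\mathcal F$ a *zonoid class* if $\mathcal F(\boldsymbol x)$ is a zonoid for every finite $\boldsymbol x$.

If $\xi_j$ are independent standard Cauchy variables, then $\sum_j\xi_j\phi_j$ has characteristic function $\exp(-\sum_j|\langle z,\phi_j\rangle|)$. Taking limits, $e^{-h_V}$ is a characteristic function for every zonoid $V$; see Molchanov [2009] for this correspondence. The laws in (1) are consistent, so they define the *Cauchy process of $\mathcal F$*.

**Example 2.2:** Let $2\le q\le\infty$ and $1/p+1/q=1$. Given features $\phi(x,\cdot)\in L_p(m)$, let
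$$\mathcal F=\Big\{x\mapsto\int\theta(\omega)\phi(x,\omega)\,dm(\omega):\ \|\theta\|_q\le1\Big\}.$$
The support function of $\mathcal F(\boldsymbol x)$ is $\|\sum_tz_t\phi(x_t,\cdot)\|_p$. For $p=1$ this has the required form. For $1<p\le2$ it is a multiple of $\mathbb E|\langle z,\zeta\rangle|$ for a symmetric $p$-stable vector $\zeta$. So $\mathcal F$ is a zonoid class. Special cases include:

- An RKHS ball ($q=2$). The prior is the GP divided by the absolute value of an independent standard normal.
- The 1-Lipschitz functions on $[0,\infty)$ vanishing at $0$. The prior is the Cauchy Lévy process.
- A Hölder ball in its wavelet norm. The prior has independent Cauchy wavelet coefficients.
- A Sobolev ball of exponent $2\le q<\infty$ and smoothness $s>n/q$ on $\mathbb R^n$, in the Bessel potential norm.
- Linear predictors with $\|\theta\|_q\le1$.

## 3 Worst-Case Bounds

In this section the dictionary is finite. The experts are $f_\theta=\sum_{j\le d}\theta_j\phi_j$, and the prior makes the coefficients independent Cauchy variables with scales $\tau_j>0$. Fix the inputs, identify $\phi_j$ with the vector $(\phi_j(x_t))_t$, and discard the features for which this vector is zero.

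A GP with coefficient variances $a\in(0,\infty)^d$ has kernel matrix $K_a=\sum_ja_j\phi_j\phi_j^{\mathsf T}$. Define
$$D(a)=\det(I+K_a),\qquad s_j^2=\phi_j^{\mathsf T}(I+K_a)^{-1}\phi_j,\qquad r_j=a_js_j^2,\qquad k=\sum_jr_j.$$
Then $\partial\log D/\partial a_j=s_j^2$ and $0<r_j<1$. The sum $k=\operatorname{tr}K_a(I+K_a)^{-1}$ is the effective number of degrees of freedom. Comparing eigenvalues gives $k\le\log D(a)$.

**Theorem 3.1:** *Assume (2). Let $a$ be any variances, possibly depending on $\boldsymbol x$ and $\theta$, such that $L_j:=a_js_j/\tau_j\ge1$ for all $j$. Then the Cauchy prior satisfies*
$$\mathrm{Reg}(f_\theta,\boldsymbol x)\le\frac12\sum_j\frac{\theta_j^2}{a_j}+\frac12\log D(a)+\sum_jr_j\Big(\frac32+5\log L_j\Big).$$

The first two terms are the bound of Kakade et al. [2005] for the GP with variances $a$. The last term is the price of not knowing $a$.

The proof reweights the random variances by a determinant. This device, and identity (4) below, come from regularized determinantal point processes [Dereziński et al., 2020].

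**Proof:** *Step 1: a mixture of Gaussian processes.* A Cauchy variable of scale $\tau_j$ is conditionally $\mathcal N(0,\alpha_j)$, where $\alpha_j=\tau_j^2/G_j^2$. The law $\pi_j$ of $\alpha_j$ has Laplace transform $e^{-\tau_j\sqrt{2\lambda}}$. With $\pi=\bigotimes_j\pi_j$, Gaussian integration gives
$$p(z)=\mathbb E_\pi\Big[D(\alpha)^{-1/2}\exp\big(-\tfrac12z^{\mathsf T}(I+K_\alpha)^{-1}z\big)\Big].$$

*Step 2: a change of measure.* Let $\nu=\bigotimes_j\nu_j$, where $\nu_j$ is equivalent to $\pi_j$ and has mean $a_j$. We choose $\nu_j$ in Step 3, and all expectations below will be finite. Put
$$dQ=\frac{D(\alpha)}{D(a)}\,d\nu.$$
Each $\alpha_j$ multiplies a matrix of rank one, so every minor of $I+K_\alpha$ is affine in each $\alpha_j$. By independence, the $\nu$-mean of such a minor is its value at $a$. Hence $Q$ is a probability measure, and Cramer's rule gives
$$\mathbb E_Q(I+K_\alpha)^{-1}=(I+K_a)^{-1}.\tag{4}$$

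Write $b_j=s_j^2\alpha_j$, and let $\sigma_j^2$ be its variance under $\nu_j$. Integrating out the other coordinates shows that the $j$th marginal of $Q$ is $(1-r_j+b_j)\,\nu_j$. Thus $\mathbb E_Qb_j=r_j+\sigma_j^2$. Since $\log D$ is concave,
$$\mathbb E_Q\log\frac{D(\alpha)}{D(a)}\le\sum_j(\mathbb E_Qb_j-r_j)=\sum_j\sigma_j^2.$$

Jensen's inequality and (4) now give
$$\begin{aligned}-\log p(z)&\le\mathbb E_Q\Big[\log\frac{dQ}{d\pi}+\frac12\log D(\alpha)+\frac12z^{\mathsf T}(I+K_\alpha)^{-1}z\Big]\\&\le\frac12z^{\mathsf T}(I+K_a)^{-1}z+\frac12\log D(a)+\sum_j\Lambda_j,\end{aligned}$$
where $\Lambda_j=\mathbb E_Q\log(d\nu_j/d\pi_j)+\frac32\sigma_j^2$. We also have the ridge identity
$$z^{\mathsf T}(I+K_a)^{-1}z=\min_\theta\Big\{|z-\boldsymbol f_\theta|^2+\sum_j\theta_j^2/a_j\Big\}.\tag{5}$$
By Lemma 2.1, it remains to arrange that $\Lambda_j\le r_j(\frac32+5\log L_j)$.

*Step 3: one coordinate.* Drop the index $j$. Put $\varepsilon=\tau s$ and $\delta=(L-1)\varepsilon$, so that $r=L\varepsilon=\varepsilon+\delta<1$. Under $\pi$, the Laplace transform of $b$ is $e^{-\varepsilon\sqrt{2\lambda}}$. Therefore $\mu=e^{\varepsilon-b/2}\pi$ is a probability measure under which $b$ has first three cumulants $\varepsilon,\varepsilon,3\varepsilon$. Choose
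$$\nu=g\mu,\qquad g=1+(L-1)(b-\varepsilon)=1-\delta+(L-1)b>0.$$
Under $\nu$, the variable $b$ has mean $r$, as required, and variance $\sigma^2=\varepsilon+3\delta-\delta^2$. Consequently
$$\Lambda=\mathbb E_Q\log g+\varepsilon-\frac{r+\sigma^2}2+\frac32\sigma^2\le\mathbb E_Q\log g+\frac32r+\delta.$$

The marginal of $Q$ is
$$(1-r+b)\big(1-\delta+(L-1)b\big)\mu=p_0\mu_0+p_1\mu_1+p_2\mu_2,$$
where $\mu_i$ is the probability measure proportional to $b^i\mu$. The weights are nonnegative, and
$$p_1+p_2=1-(1-r)(1-\delta)\le2r,\qquad p_2=\delta(1+\varepsilon)\le r.$$
The means of $b-\varepsilon$ under $\mu_0,\mu_1,\mu_2$ are $0$, $1$ and $(3+2\varepsilon)/(1+\varepsilon)\le3$. So the means of $g$ are $1$, $L$ and at most $1+3(L-1)\le L^3$. Jensen's inequality on each component gives
$$\mathbb E_Q\log g\le(p_1+3p_2)\log L\le4r\log L.$$
Finally, $\delta=r(1-1/L)\le r\log L$. $\square$

### 3.1 Interpretation

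Given an envelope $w\in(0,\infty)^d$, say that $a$ is *tuned to $w$* if it minimizes
$$\frac12\sum_j\frac{w_j^2}{a_j}+\frac12\log D(a).\tag{6}$$
A minimizer exists, because (6) diverges when any $a_j$ tends to $0$ or $\infty$. Setting the derivatives to zero gives
$$a_js_j=w_j,\qquad r_j=w_js_j=w_j^2/a_j.\tag{7}$$
The minimum of (6) is the best GP bound for the box $|\theta_j|\le w_j$ when the inputs are known. It is also the penalty that Wipf and Nagarajan [2007] associate with automatic relevance determination. The $r_j$ are regularized versions of the $\ell_1$ weights of Lewis [1978].

Tuning to $w=\tau$ makes every $L_j$ equal to 1, and we obtain the following.

**Corollary 3.2:** *Assume (2). If $a$ is tuned to $\tau$ and $|\theta_j|\le\tau_j$ for all $j$, then*
$$\mathrm{Reg}(f_\theta,\boldsymbol x)\le\tfrac12\log D(a)+2k.$$

This exceeds the best GP bound by $\frac32k$. The Bayesian learns $d$ variance hyperparameters and pays only for the effective degrees of freedom. Since $d$ does not appear, we will be able to pass to infinitely many features.

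## 4 Relationships to Minimax Procedures

We first show that the determinant above is also a lower bound for every strategy, up to a multiple of $k$. The comparisons with the minimax regret follow from this.

### 4.1 The Minimax Regret for Known Inputs

For a nonempty bounded set $V\subset\mathbb R^T$, put
$$R^*(V)=\log\int(2\pi)^{-T/2}e^{-\operatorname{dist}(z,V)^2/2}\,dz.$$
The integrand is the Gaussian likelihood maximized over $V$. By Shtarkov's theorem, $R^*(\mathcal F,\boldsymbol x):=R^*(\mathcal F(\boldsymbol x))$ is the least worst-case regret in Gaussian regression, over all strategies that know $\boldsymbol x$.

The functional $R^*$ is monotone, translation invariant, additive over Cartesian products, and continuous under Hausdorff limits. We need three further standard properties. The second is due to McMullen [1991]; see also Mourtada [2023].

**Lemma 4.1:** *Let $V$ be compact and convex. Then:*

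*(a) $R^*(\lambda V)\le\lambda R^*(V)$ for $\lambda\ge1$.*

*(b) $R^*(V)\le\mathbb Eh_V(G)$.*

*(c) $R^*(V+[-\phi,\phi])\le R^*(V)+\log(1+|\phi|)$ for every vector $\phi$.*

**Proof:** The function $\operatorname{dist}(z,\lambda V)^2$ is jointly convex in $z$ and $\lambda\ge0$. Marginals of log-concave functions are log-concave [Prékopa, 1973], so $R^*(\lambda V)$ is concave in $\lambda$. It vanishes at $0$, which gives (a).

For $0<\lambda\le1$, concavity gives $\lambda R^*(V)\le R^*(\lambda V)\le\log\mathbb Ee^{\lambda h_V(G)}$. Divide by $\lambda$ and let $\lambda\to0$ to get (b).

For (c), restrict $e^{-\operatorname{dist}(\cdot,V)^2/2}$ to a line parallel to $\phi$. It is unimodal, with maximum $M$ say. It dominates a translate of $Me^{-t^2/2}$, so its integral is at least $\sqrt{2\pi}M$. Adding the segment to $V$ increases this integral by $2|\phi|M$, and hence by a factor of at most $1+|\phi|$. Integrate over the lines. $\square$

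Write $Z(w)=\sum_j[-w_j\phi_j,w_j\phi_j]$ for the set of predictions of the box with envelope $w$.

**Theorem 4.2:** *If $a$ is tuned to $w$, then for every $\kappa>0$,*
$$R^*(Z(\kappa w))\ge\frac12\log D(a)+k\log\big(\kappa\sqrt{2/\pi}\big).$$

This is a regularized form of the volume estimate for zonoids of Ball [1991]. We prove it by the transport method of Barthe [1998].

**Proof:** Let $\chi(t)=\sqrt{2/\pi}\int_0^te^{-v^2/2}dv$, so that $|\chi|\le1$. Put $t_j=\langle\phi_j,z\rangle/s_j$, and define
$$\Psi(z)=z+\kappa\sum_jw_j\chi(t_j)\phi_j.$$
Then $\operatorname{dist}(\Psi(z),Z(\kappa w))\le|z|$. By (7), the derivative of $\Psi$ is $I+K_{a'}$ with $a'_j=\kappa\chi'(t_j)a_j$. This matrix is positive definite, so $\Psi$ is injective.

By the Cauchy–Binet formula, $D$ is a polynomial with nonnegative coefficients. Hence $\log D$ is convex in the variables $\log a_j$, and its gradient in these variables is $(r_j)_j$. Therefore
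$$D(a')\ge D(a)\prod_j\big(\kappa\chi'(t_j)\big)^{r_j}=D(a)\big(\kappa\sqrt{2/\pi}\big)^ke^{-z^{\mathsf T}K_az/2},$$
where we used $r_j/s_j^2=a_j$. Changing variables by $\Psi$ gives
$$e^{R^*(Z(\kappa w))}\ge D(a)\big(\kappa\sqrt{2/\pi}\big)^k\int(2\pi)^{-T/2}e^{-z^{\mathsf T}(I+K_a)z/2}\,dz.$$
The last integral equals $D(a)^{-1/2}$. $\square$

### 4.2 Cauchy Process Regression as a Nearly Minimax Procedure

We can now prove the main result.

**Theorem 4.3:** *Let $\mathcal F$ be a zonoid class, and take its Cauchy process as the prior. For every likelihood satisfying (2), every $T$ and every $\boldsymbol x\in\mathcal X^T$,*
$$\mathrm{Reg}(\mathcal F,\boldsymbol x)\le10\,R^*(\mathcal F,\boldsymbol x).$$
*In particular, in Gaussian regression the Bayesian is within a factor 10 of the best strategy that knows the inputs in advance.*

**Proof:** Suppose first that $\mathcal F(\boldsymbol x)$ is a zonotope $Z(\tau)$. By (1), $\boldsymbol u$ has the law of $\sum_j\tau_j\xi_j\phi_j$, so Section 3 applies. Tune $a$ to $\tau$. Since $\frac12\log(\pi/2)<0.23$ and $k\le\log D(a)$, Theorem 4.2 with $\kappa=1$ gives
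$$R^*\ge\tfrac12\log D(a)-0.23k\ge0.27k.$$
Corollary 3.2 then gives
$$\mathrm{Reg}(\mathcal F,\boldsymbol x)\le R^*+2.23k\le10R^*.\tag{8}$$

In general, choose zonotopes $V_n$ converging to $\mathcal F(\boldsymbol x)$. Their support functions converge, so their Cauchy vectors converge in law to $\boldsymbol u$. Each $\boldsymbol f$ is a limit of points of $V_n$, and $R^*(V_n)\to R^*(\mathcal F,\boldsymbol x)$. Apply (8) in the Gaussian case to $V_n$, and pass to the limit in (3) for each fixed $z$. $\square$

The middle expression in (8) says more in parametric problems. For a fixed box in $\mathbb R^d$ we have $k\le d$, so the ratio in Gaussian regression tends to 1 along any inputs for which $R^*\to\infty$.

Gaussian priors do not have the property in Theorem 4.3.

**Example 4.4:** Consider Gaussian regression with experts $x\mapsto\langle\theta,x\rangle$, $\theta\in[-1,1]^d$. Let the prior on $\theta$ be $\mathcal N(0,A)$, where $A$ has eigenvalues $\lambda_i$. On the inputs $he_1,\dots,he_d$ we have $R^*\le hd$.

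If $A$ is singular, the regret on these inputs is infinite. Otherwise (3) equals $\frac12\theta^{\mathsf T}A^{-1}\theta+\frac12\log\det(I+h^2A)$. Averaging over the vertices of the cube gives
$$\mathrm{Reg}(\mathcal F,\boldsymbol x)\ge\frac12\sum_i\big(\lambda_i^{-1}+\log(1+h^2\lambda_i)\big).$$
If at least half of the $\lambda_i$ are at most $d^{2/3}$, take $h=1/d$. Otherwise take $h=d^{-1/3}$. In both cases the ratio of the regret to $R^*$ is at least $d^{1/3}/6$.

### 4.3 Sparse Classes and Adaptation

Call a parameter set $\Theta$ *solid* if, whenever it contains $\theta$, it contains every $\theta'$ with $|\theta'_j|\le|\theta_j|$ for all $j$. A solid set is a union of boxes. Donoho et al. [1990] used inscribed boxes to study estimation in orthogonal designs. The next lemma lets a single prior compete with all these boxes on arbitrary inputs.

**Lemma 4.5:** *In the setting of Section 3, let $L\ge16$ and $\kappa=\sqrt{\log L}$. Given $\theta$, put $W_j=\max(|\theta_j|,\kappa\tau_j)$. Then*
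$$\mathrm{Reg}(f_\theta,\boldsymbol x)\le\frac{13\log L}{\log\log L}\,R^*(Z(W))+\Delta,\qquad\Delta=5\sum_j|\theta_j|\,|\phi_j|\log^+\frac{|\theta_j|}{L\tau_j}.$$

**Proof:** Tune $a$ to $w=W/\kappa$. By (7), $L_j=w_j/\tau_j\ge1$ and $\sum_j\theta_j^2/a_j\le\kappa^2k$. If $L_j>L$, then $w_j\le|\theta_j|$, and so $r_j=w_js_j\le|\theta_j||\phi_j|$. Theorem 3.1 therefore bounds the regret by
$$\tfrac12\log D(a)+\tfrac k2\,(3+11\log L)+\Delta.$$

Since $\kappa\sqrt{2/\pi}>1$, Theorem 4.2 gives $R^*(Z(W))\ge\frac12\log D(a)$. Together with $k\le\log D(a)$, it also gives $R^*(Z(W))\ge k\log\kappa=\frac k2\log\log L$. The claim follows because $\log\log L+3\le2\log L$. $\square$

A norm on $\mathbb R^d$ is *normalized unconditional* if its unit ball is solid and $\|e_j\|=1$ for all $j$. The $\ell_p$ norms and the group lasso norms are examples.

**Theorem 4.6:** *Let $d\ge16$, assume (2), and give the coefficients of a linear model independent Cauchy priors of scale $d^{-2}$. For every normalized unconditional norm, with $\mathcal F=\{\langle\theta,\cdot\rangle:\|\theta\|\le1\}$, and for every finite sequence $\boldsymbol x$ in $\mathbb R^d$,*
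$$\mathrm{Reg}(\mathcal F,\boldsymbol x)\le\frac{52\log d}{\log\log d}\,R^*(\mathcal F,\boldsymbol x).$$

**Proof:** Apply Lemma 4.5 with $L=d^2$. If $\|\theta\|\le1$ then every $|\theta_j|\le1$, so $\Delta=0$. Also $\|W\|\le1+\kappa/d\le2$, and hence $Z(W/2)\subset\mathcal F(\boldsymbol x)$. Lemma 4.1(a) gives $R^*(Z(W))\le2R^*(Z(W/2))$. $\square$

The same lemma handles infinite dictionaries.

**Theorem 4.7:** *Let $T\ge16$, assume (2), and let $\phi_1,\phi_2,\dots$ be features bounded by 1. Give the coefficients independent Cauchy priors of scales $1/(Tj^2)$. Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ with $\Theta$ solid. Suppose that, for some $B\ge1$ and $\gamma>0$, all $\theta\in\Theta$ satisfy*
$$\sup_j|\theta_j|\le B,\qquad\sup_x\sum_{j>n}|\theta_j\phi_j(x)|\le Bn^{-\gamma}\quad\text{for all real }n\ge1.$$
*Then for every $\boldsymbol x\in\mathcal X^T$,*
$$\mathrm{Reg}(\mathcal F,\boldsymbol x)\le C(B,\gamma)\,\frac{\log T}{\log\log T}\,\big(1+R^*(\mathcal F,\boldsymbol x)\big).$$

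**Proof:** Truncate the prior and the expert to $d$ features. Apply Lemma 4.5 with $L=BTn^2$, where $n=T^{1/\gamma}$. We have $|\theta_j|/(L\tau_j)\le(j/n)^2$ and $|\phi_j|\le\sum_t|\phi_j(x_t)|$. Writing $\log(j/n)=\int_n^jdv/v$, we get
$$\Delta\le10\sum_t\sum_{j>n}|\theta_j\phi_j(x_t)|\log\frac jn\le10T\int_n^\infty Bv^{-\gamma}\,\frac{dv}v=\frac{10B}\gamma.$$

The box with envelope $(|\theta_j|)_{j\le d}$ lies in $\Theta$, so its zonotope $Z_\theta$ lies in $\mathcal F(\boldsymbol x)$. By Lemma 4.1(c),
$$R^*(Z(W))\le R^*(Z_\theta)+\kappa\sum_j\tau_j|\phi_j|\le R^*(Z_\theta)+2\kappa/\sqrt T.$$
The last term is bounded in terms of $B$ and $\gamma$, and $T\le L=BT^{1+2/\gamma}$. This gives the stated bound uniformly in $d$. Let $d\to\infty$ in (3). $\square$

For example, take compactly supported wavelets on $[0,1]^m$, normalized in the supremum norm and ordered by level. A Besov ball $B^s_{pq}$ in its wavelet norm is solid, and its coefficients at level $l$ are $O(2^{-l(s-m/p)})$. Only boundedly many wavelets of each level meet any point. So for $s>m/p$ the theorem applies with $\gamma=s/m-1/p$. The prior does not use $s$, $p$, $q$ or the radius.

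### 4.4 Logistic Regression

The bounds so far hold for logistic regression, but their right-hand sides involve the Gaussian minimax regret. The logistic minimax regret for known inputs is
$$R^*_{\rm logit}(V)=\log\sum_{\boldsymbol y\in\{\pm1\}^T}\sup_{v\in V}P(\boldsymbol y|v),\qquad V=\mathcal F(\boldsymbol x),$$
where $P(\boldsymbol y|v)=\prod_tP(y_t|v_t)$.

**Theorem 4.8:** *Every zonoid $V\subset[-M,M]^T$ satisfies $R^*(V)\le C(M)(1+R^*_{\rm logit}(V))$. Consequently, if all experts are bounded by $M$ on the inputs, then Theorems 4.3, 4.6 and 4.7 hold for logistic regression with $R^*(\mathcal F,\boldsymbol x)$ replaced by $C(M)\big(1+R^*_{\rm logit}(\mathcal F(\boldsymbol x))\big)$.*

The proof separates a global covering from a local width, as in Mourtada [2023].

**Proof:** Each of the three earlier proofs bounds the regret through $R^*(V)$ for a zonoid $V\subset\mathcal F(\boldsymbol x)$. So the second claim follows from the first. By continuity, after enlarging $M$ by 1, we may take $V=Z(w)$. Write $\varrho=R^*_{\rm logit}(V)$.

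*Covering.* The function $\log\cosh(v/2)$ is strongly convex on $[-M,M]$. Hence, for some $\beta=\beta(M)>0$ and all $v,v'\in V$,
$$\sum_{\boldsymbol y}\sqrt{P(\boldsymbol y|v)P(\boldsymbol y|v')}\le e^{-\beta|v-v'|^2}.$$
Put $N=\lceil2e^\varrho\rceil$ and $\eta^2=\beta^{-1}\log N$. Suppose $V$ contained $N$ points at mutual distances greater than $\eta$. Apply $\max_iP_i\ge\sum_iP_i-\sum_{i<j}\sqrt{P_iP_j}$ to their likelihoods and sum over $\boldsymbol y$. This gives $e^\varrho\ge N-\binom N2/N>N/2$, a contradiction.

So $V$ has an $\eta$-net $\{v_i\}\subset V$ of fewer than $N$ points. Since $V$ is symmetric and convex,
$$V\subset\bigcup_i(v_i+2U),\qquad U=\{v\in V:|v|\le\eta\}.\tag{9}$$

*Local width.* Let $\epsilon$ be uniform on $\{\pm1\}^T$. We have $2^TP(\boldsymbol y|v)\ge\exp(\langle\boldsymbol y,v\rangle/2-|v|^2/8)$. Jensen's inequality therefore gives $\mathbb Eh_U(\epsilon)\le2\varrho+\eta^2/4$.

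*Degrees of freedom.* Tune $a$ to $w$, and put $S=(I+K_a)^{-1/2}$. Then
$$\sum_jw_j|S\phi_j|=k,\qquad\operatorname{tr}(I-S)^2\le\operatorname{tr}(I-S^2)=k,\qquad|Sv|^2\le k\ \text{ for }v\in V.$$
The last bound follows from (5) and (7). Khintchine's inequality gives $\mathbb Eh_V(S\epsilon)\ge k/2$. On the other hand, (9) gives
$$h_V(S\epsilon)\le\max_i\langle Sv_i,\epsilon\rangle+2h_U(\epsilon)+2\eta|(I-S)\epsilon|.$$
Taking expectations,
$$k/2\le\sqrt{2k\log N}+4\varrho+\eta^2/2+2\eta\sqrt k.$$
Thus $k$, like $\log N$ and $\eta^2$, is at most a constant depending on $M$ times $1+\varrho$.

*Conclusion.* By (9) and Lemma 4.1(b),
$$R^*(V)\le\log N+2\,\mathbb Eh_U(G)\le\log N+2\,\mathbb Eh_V(SG)+2\eta\sqrt k.$$
Since $\mathbb Eh_V(SG)\le k$, the proof is complete. $\square$

## 5 Limits of Bayesian Procedures

This section concerns Gaussian regression. We show that the zonoid condition in Theorem 4.3 and the ratio in Theorem 4.6 are both needed.

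### 5.1 When a Constant Ratio Is Possible

Let $\mathcal X$ be a real normed space of any dimension, and let $\mathcal F$ be the unit ball of its dual. Every $x\in\mathcal X$ is an allowed input. Call a prior *linear* if $u(sx+tx')=su(x)+tu(x')$ almost surely, for each choice of $x,x',s,t$. When $\mathcal X=\mathbb R^d$, this means an arbitrary prior on the coefficient vector.

**Theorem 5.1:** *In this setting, the following are equivalent.*

*(i) For some $\rho<\infty$, there is a linear prior with $\mathrm{Reg}(\mathcal F,\boldsymbol x)\le\rho R^*(\mathcal F,\boldsymbol x)$ for all finite $\boldsymbol x$.*

*(ii) For some $\lambda<\infty$, there is a zonoid class $\mathcal F'$ with $\mathcal F\subset\mathcal F'\subset\lambda\mathcal F$.*

*Given $\lambda$, one may take $\rho=10\lambda$. Given $\rho$, one may take $\lambda$ to depend on $\rho$ alone.*

**Proof:** Assume (ii). By (1), the Cauchy process of $\mathcal F'$ is linear. Theorem 4.3 and Lemma 4.1(a) give (i).

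Assume (i), and put $\psi(x)=1-\mathbb Ee^{-u(x)^2/2}$. On the single input $x$, Lemma 4.1(c) gives $R^*\le\|x\|$. The regret bound at the label $0$ therefore gives $\psi(x)\le\rho\|x\|$.

Now let $\|x\|\le1$ and $Y=\rho+2$. Averaging the bounds at the labels $Y$ and $-Y$ gives
$$\mathbb E\big[\cosh(Yu(x))\,e^{-u(x)^2/2}\big]\ge\exp\big(Y\|x\|-\tfrac12\|x\|^2-\rho\|x\|\big)\ge1+\|x\|.$$
The constant
$$C_\rho=\sup_{v\ne0}\frac{\cosh(Yv)e^{-v^2/2}-1}{1-e^{-v^2/2}}$$
is positive and finite. Hence $\psi(x)\ge\|x\|/C_\rho$ whenever $\|x\|\le1$.

Define
$$N_n(x)=\frac1n\int_0^ne^s\psi(e^{-s}x)\,ds,$$
and let $N$ be the pointwise limit of $N_n$ along a free ultrafilter. Then $\|x\|/C_\rho\le N(x)\le\rho\|x\|$. The integrand is bounded and even in $x$, so a shift of $s$ shows that $N(tx)=|t|N(x)$.

By linearity, $1-\psi(x)=\mathbb Ee^{i\zeta u(x)}$ is positive definite, where $\zeta$ is an independent standard normal. Thus $e^{-t\psi}$ is positive definite for $t\ge0$. Dilations, products and pointwise limits preserve this property, so $e^{-N_n}$ and $e^{-N}$ are positive definite.

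By Bochner's theorem, $z\mapsto\exp(-N(\sum_tz_tx_t))$ is a characteristic function for every $\boldsymbol x$. By homogeneity, the corresponding law is symmetric 1-stable. The exponent of any such law has the form $\int|\langle z,\omega\rangle|\,dm(\omega)$ for a finite measure $m$ on the sphere [Samorodnitsky and Taqqu, 1994, Theorem 2.4.3]. In particular, $N$ is a norm.

Let $\mathcal F'$ be the dual ball of $C_\rho N$. By the Hahn–Banach theorem, $\mathcal F'(\boldsymbol x)$ has support function $C_\rho N(\sum_tz_tx_t)$. So $\mathcal F'$ is a zonoid class, and (ii) holds with $\lambda=\rho C_\rho$. $\square$

### 5.2 The Price of Sparsity

The preceding converse assumes a linear prior and allows no additive term. For $\ell_p$ balls, neither restriction is needed.

**Theorem 5.2:** *Let $1\le p<2$, and let $\mathcal F=\{\langle\theta,\cdot\rangle:\|\theta\|_p\le1\}$ on $\mathbb R^d$. There is $c_p>0$ such that the following holds for all sufficiently large $d$. For every prior, linear or not, there is a sequence $\boldsymbol x$ of inputs in the dual unit ball with*
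$$R^*(\mathcal F,\boldsymbol x)\le\log\log d\qquad\text{and}\qquad\mathrm{Reg}(\mathcal F,\boldsymbol x)\ge c_p\log d.$$

**Proof:** Fix a finite $q>2$ that is at most the conjugate exponent of $p$. Put
$$\eta=d^{-1/q},\qquad m=\lceil\eta^{-2}\log d\rceil,\qquad n=m\eta^2\in[\log d,\ 1+\log d].$$
For each $i\le d$, form a sequence in two blocks. First present $\eta e_1,\dots,\eta e_d$, each with label $0$. Then present $m$ copies of $\eta e_i$, each with label $\eta$.

The set $\mathcal F(\boldsymbol x)$ lies in the product of its projections on the two blocks. Lemma 4.1(b) and (c) therefore give
$$R^*\le\eta\,\mathbb E\|G\|_q+\log(1+\sqrt n)\le C(q)+\tfrac12\log\log d.$$

Write $v_j=u(\eta e_j)/\eta$. Omitting the common Gaussian normalization, the expert $e_i$ has likelihood $e^{-\eta^2/2}$, and the Bayesian has
$$P_i=\mathbb E\exp\Big(-\frac{\eta^2}2|v|^2-\frac n2(v_i-1)^2\Big).$$
The integrand is at most $e^{-n/8}$ unless both $\eta^2|v|^2<n/4$ and $v_i>\frac12$. For a fixed $v$, this exception occurs for at most $m$ indices $i$. Averaging over $i$ gives
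$$\min_iP_i\le e^{-n/8}+m/d\le d^{-1/8}+(1+\log d)\,d^{2/q-1}.$$
For large $d$ this is at most a fixed negative power of $d$, which proves the claim. $\square$

Together with Theorems 4.3 and 4.6, this determines the order of the best Bayesian ratio for every $\ell_p$ ball in Gaussian regression. It is at most 10 for $2\le p\le\infty$, and it is $\Theta(\log d/\log\log d)$ for each fixed $1\le p<2$. Cauchy priors attain both.
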